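# A guaranteed efficiency gain for the loss function approach to model specification testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Lee [*Ann. Statist.* **41** (2013) 1166–1203] showed that the Pitman efficiency of their loss function test relative to the generalized likelihood ratio (GLR) test exceeds one, provided that there are at most three regressors and the tests share a kernel and a bandwidth. In this paper, we establish the comparison for any number $p$ of regressors and bound the gain from below uniformly over kernels. The variance ratio that determines the efficiency exceeds $1.875$ when $p=1$, and its infimum over kernels is asymptotic to $\frac8{27}\sqrt{6\pi p}\,(3\sqrt3/4)^p$ as $p\to\infty$. The loss function test remains more efficient when the GLR test uses another kernel and an effective bandwidth up to $3\sqrt3/4$ times as large. No larger factor works in all dimensions. The results hold for heteroskedastic time series and, under quadratic loss, for all bandwidths $h\propto n^{-\omega}$ with $0<\omega<1/p$.

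## 1. Introduction

A parametric regression model can be checked against a nonparametric fit in two natural ways. One may compare the likelihoods of the two fits, which leads to the generalized likelihood ratio (GLR) test of Fan, Zhang and Zhang (2001). One may also penalize the distance between the fitted values, as in Härdle and Mammen (1993) and in the loss function test of Hong and Lee (2013). Both approaches detect local alternatives at the same rate, so the choice between them depends on constants.

Zhang and Dette (2004) ordered these constants for three types of kernel test with independent data. Using their inequality, Hong and Lee [(2013), Theorem 4] obtained the following result for time series. Suppose there are $p<4$ regressors, and both tests use the same product kernel $K$ and the same bandwidth $h\propto n^{-\omega}$, with $\omega<1/(2p)$. Then Pitman's asymptotic relative efficiency (ARE) of the loss function test over the GLR test is $R(K)^{1/(2-p\omega)}$, where
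$$
R(K)=\frac{\int(2K-K*K)^2}{\int(K*K)^2},\tag{1.1}
$$
and $R(K)>1$. Chatla (2022) carried the comparison over to additive models, again with a common kernel and bandwidth. These results leave open whether the gain can be arbitrarily small, and whether it survives when the tests are tuned differently. We know of no nontrivial uniform bound of the kind that Hodges and Lehmann (1956) gave for rank tests.

In this paper, we provide such bounds. We show that $R(K)>1.875$ for every univariate kernel, while the Epanechnikov kernel gives $1.962$. The guaranteed gain grows exponentially with $p$, and we find its exact asymptotic form, including the leading constant. We also allow the tests different kernels and bandwidths, and we determine the largest bandwidth advantage that can be conceded to the GLR test in every dimension.

These statements need a limit theory beyond $p<4$, which we supply. It requires $4+\epsilon$ moments in place of $8+\epsilon$, and under quadratic loss it doubles the admissible range of $\omega$.

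Our bounds draw on the sharp Hausdorff–Young inequality [Beckner (1975)] and on rearrangement [Brascamp, Lieb and Luttinger (1974)]. For the indicator of a set, the denominator of (1.1) is called the additive energy. Shao (2014) bounded it by comparison with balls. Mazur (2016) found its exponential rate for balls, which matches Beckner's constant; see also Shao (2024) and Long (2026). Our problem concerns all densities, and the uniform density on a ball turns out not to be least favorable.

Section 2 describes the two tests, and Section 3 gives their null distributions. Section 4 contains the efficiency results, and Section 5 concludes. The proofs are in the Appendix.

## 2. The GLR and loss function tests

Let $\{(X_t,Y_t)\}$ be a stationary series in $\mathbb R^p\times\mathbb R$ with
$$
Y_t=g_0(X_t)+\varepsilon_t,\qquad E(\varepsilon_t\mid X_t)=0.
$$
The null hypothesis $\mathbb H_0$ is that $g_0=g(\cdot,\theta_0)$ for some finite-dimensional $\theta_0$. Given an estimator $\hat\theta$, put $\hat\varepsilon_t=Y_t-g(X_t,\hat\theta)$. The Nadaraya–Watson fit to these residuals is $\hat m=S\hat\varepsilon$, where
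$$
S_{ts}=\frac{K((X_t-X_s)/h)}{\sum_{v=1}^nK((X_t-X_v)/h)}.
$$
We write $\|\cdot\|$ for the Euclidean norm of an $n$-vector and for the $L^2$ norm of a function. With $\mathrm{SSR}_0=\|\hat\varepsilon\|^2$, $\mathrm{SSR}_1=\|\hat\varepsilon-\hat m\|^2$ and a loss function $d$, the GLR and loss function statistics are
$$
\lambda_n=\frac n2\ln\frac{\mathrm{SSR}_0}{\mathrm{SSR}_1},\qquad q_n=\frac{\hat Q_n}{\mathrm{SSR}_1/n},\qquad \hat Q_n=\sum_{t=1}^nd(\hat m_t).
$$

To obtain critical values, put $A^q=S'S$ and $A^\lambda=S+S'-S'S$. Then $\|\hat m\|^2=\hat\varepsilon'A^q\hat\varepsilon$ and $\mathrm{SSR}_0-\mathrm{SSR}_1=\hat\varepsilon'A^\lambda\hat\varepsilon$. In the manner of Zheng (1996), define for $j\in\{q,\lambda\}$
$$
\hat C_j=\sum_sA^j_{ss}\hat\varepsilon_s^2,\qquad \hat V_j=2\sum_{s\ne u}(A^j_{su})^2\hat\varepsilon_s^2\hat\varepsilon_u^2.
$$
If $d(z)\sim Dz^2$ at the origin, the standardized statistics are
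$$
T_q=\frac{\hat Q_n/D-\hat C_q}{\hat V_q^{1/2}},\qquad T_\lambda=\frac{\mathrm{SSR}_0-\mathrm{SSR}_1-\hat C_\lambda}{\hat V_\lambda^{1/2}}.
$$
Each test rejects when $T_j$ exceeds the upper $\alpha$ quantile of $N(0,1)$. Since $\mathrm{SSR}_0-\mathrm{SSR}_1=\mathrm{SSR}_1(e^{2\lambda_n/n}-1)$, these are the $q_n$ and $\lambda_n$ tests with estimated critical values.

We estimate the centering because it is of order $h^{-p}$ and must be accurate to $o(h^{-p/2})$. A limiting integral that ignores the boundary of the support need not be that accurate.

## 3. Asymptotic null distribution

Let $\mathcal K_p$ be the set of bounded even probability densities on $\mathbb R^p$. The law of the data may depend on $n$, but the constants below do not.

**Assumption A.1.**

(i) $Z_t=(X_t,\varepsilon_t)$ is strictly stationary and absolutely regular, with $\beta(j)\le C\rho^j$ for some $\rho\in(0,1)$.

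(ii) $E|\varepsilon_t|^\nu\le C$ for some $\nu>4$.

(iii) $X_t$ takes values in a fixed compact set $\mathbb G$, on which its density satisfies $C^{-1}\le f_n\le C$. Every ball of radius $r\le1$ centered in $\mathbb G$ meets $\mathbb G$ in a set of volume at least $r^p/C$.

(iv) For all $j\ge1$, $x,y\in\mathbb R^p$ and $r\le1$,
$$
P(|X_j-X_0|\le r)\le Cr^p,\qquad P(|X_0-x|\le r,\ |X_j-y|\le r)\le Cr^{p+1}.
$$

(v) $\sigma_n^2(x)=E(\varepsilon_t^2\mid X_t=x)\le C$. Moreover, $f_n\to f$ and $\sigma_n^2\to\sigma^2$ in $L^1(\mathbb G)$, with $\int_{\mathbb G}\sigma^4>0$.

**Assumption A.2.** $g(x,\theta)$ is measurable in $x$ and twice continuously differentiable in $\theta$ near $\theta_0$, where its first two derivatives are bounded uniformly in $x\in\mathbb G$.

**Assumption A.3.** $n^{1/2}(\hat\theta-\theta_0)=O_p(1)$.

**Assumption A.4.** $K\in\mathcal K_p$ is bounded away from zero near the origin, and $K(u)\le Ce^{-|u|/C}$.

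**Assumption A.5.** $h=cn^{-\omega}$ with $c>0$, and for some $D>0$ either

(a) $d(z)=Dz^2$ and $0<\omega<1/p$, or

(b) $d(z)=Dz^2+O(|z|^3)$ as $z\to0$ and $0<\omega<1/(2p)$.

Assumption A.1(iv) holds if the pairs $(X_0,X_j)$ have uniformly bounded densities, as Hong and Lee assume. It also holds for $X_t=(Y_{t-1},\dots,Y_{t-p})'$ if $Y_t$ has a bounded density given its past, although $(X_0,X_1)$ then has no density for $p\ge2$.

Case (b) of Assumption A.5 contains all their loss functions. Case (a) admits the testing bandwidth $n^{-2/(8+p)}$ for twice differentiable alternatives whenever $p\le7$, whereas $\omega<1/(2p)$ admits it only for $p\le2$.

We need no smoothness of $f$, $\sigma^2$ or $K$. On the other hand, we add conditions on the shape of $\mathbb G$ and on $K$ at zero and infinity. We also use uniform bounds in place of moment bounds for the derivatives of $g$ and for the function $\delta$ below. These additions enter only the limit theory, not the bounds on $R(K)$.

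**Theorem 1 (Null distribution).** *Suppose Assumptions A.1–A.5 hold, with any $p\ge1$. Then under $\mathbb H_0$, both $T_q$ and $T_\lambda$ converge in distribution to $N(0,1)$.*

## 4. Relative efficiency

Consider the local alternatives
$$
\mathbb H_n(a_n):\quad g_0(x)=g(x,\theta_0)+a_n\delta(x),
$$
where $\delta$ is bounded and measurable and $\int\delta^2f>0$. Assumption A.3 is maintained under these alternatives. For least squares, this corresponds to the usual normalization that $\delta$ has no component along $\partial g/\partial\theta$. Put $W_q=K*K$ and $W_\lambda=2K-K*K$.

**Theorem 2 (Local power).** *Suppose Assumptions A.1–A.5 hold and $na_n^2h^{p/2}\to\mu\in[0,\infty)$. Then under $\mathbb H_n(a_n)$, for $j\in\{q,\lambda\}$,*
$$
T_j\xrightarrow{d}N\left(\frac{\mu\int\delta^2f}{\|W_j\|\,(2\int\sigma^4)^{1/2}},\,1\right).
$$

Now let test $j$ have its own kernel $K_j$ and bandwidth $h_j=c_jn^{-\omega}$. The variance of its smoother is proportional to $\|K_j\|^2/(nh_j^p)$. We therefore call
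$$
\bar h_j=h_j\|K_j\|^{-2/p}
$$
its *effective bandwidth*. This does not depend on how the scale is divided between kernel and bandwidth.

Let $a\to0$. Let $n_q$ and $n_\lambda$ be sample sizes of order $a^{-4/(2-p\omega)}$ at which the two tests have the same limiting power, lying in $(\alpha,1)$, against $g(\cdot,\theta_0)+a\delta$. Pitman's efficiency is $\mathrm{ARE}(q_n:\lambda_n)=\lim n_\lambda/n_q$.

Our bounds involve the constants
$$
\gamma=\frac{3\sqrt3}4=1.299\ldots,\qquad I_j=\int_0^\pi\Big(\frac{\sin x}x\Big)^jdx.
$$
Integration by parts expresses the $I_j$ through the sine integral:
$$
I_2=\mathrm{Si}(2\pi)=1.41815\ldots,\qquad I_3=\frac{9\,\mathrm{Si}(3\pi)-3\,\mathrm{Si}(\pi)}8=1.18963\ldots,
$$
$$
I_4=\frac{4\,\mathrm{Si}(4\pi)-2\,\mathrm{Si}(2\pi)}3=1.04411\ldots.
$$

**Theorem 3 (Relative efficiency).** *Let $p\ge1$.*

*(i) If Assumptions A.1–A.5 hold for both tests, then*
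$$
\mathrm{ARE}(q_n:\lambda_n)=\left\{\Big(\frac{c_q}{c_\lambda}\Big)^p\frac{\|2K_\lambda-K_\lambda*K_\lambda\|^2}{\|K_q*K_q\|^2}\right\}^{1/(2-p\omega)}>\Big(\frac{\gamma\bar h_q}{\bar h_\lambda}\Big)^{p/(2-p\omega)}.\tag{4.1}
$$
*Thus, for any two kernels, the loss function test is more efficient whenever $\bar h_\lambda\le\gamma\bar h_q$. With a common kernel $K$ and a common bandwidth, the efficiency is $R(K)^{1/(2-p\omega)}$.*

*(ii) For every $K\in\mathcal K_p$,*
$$
R(K)\ge1+4\{\gamma^p-(9/8)^p\}.\tag{4.2}
$$

*(iii) If $K$ is a product of $p$ members of $\mathcal K_1$, then*
$$
R(K)\ge1+4\,\frac{I_2^p-I_3^p}{I_4^p}.\tag{4.3}
$$
*In particular, $R(K)>1.875$ for every $K\in\mathcal K_1$.*

Parts (ii) and (iii) cover every kernel admitted by Hong and Lee, so they also strengthen their Theorem 4 under its original hypotheses. The next result shows how far such bounds can go.

**Theorem 4 (Sharpness).** *As $p\to\infty$,*
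$$
\inf_{K\in\mathcal K_p}R(K)\sim\frac8{27}\sqrt{6\pi p}\;\gamma^p,
$$
*and the same holds for the infimum over kernels satisfying Assumption A.4. Consequently, for every $\gamma'>\gamma$ and all large $p$, there is a common kernel for which $h_\lambda=\gamma'h_q$ gives $\mathrm{ARE}(q_n:\lambda_n)<1$.*

The infimum is approached by step approximations to the density proportional to $(|u|^{-p/4}-1)_+$. In the limit, it is $16/27$ times the value of $R$ for the uniform density on a ball.

Table 1 evaluates the bounds. For comparison it includes the product Epanechnikov kernel. Its univariate factor has $K*K(x)=\frac3{160}(32-40x^2+20|x|^3-|x|^5)$ on $[-2,2]$, which gives $\int K^2=3/5$, $\int K\,(K*K)=1269/2560$ and $\int(K*K)^2=167/385$.

**Table 1.** *Guaranteed gain with a common kernel and bandwidth*

| | $p=1$ | $p=2$ | $p=3$ | $p=5$ | $p=10$ |
|---|---|---|---|---|---|
| Bound (4.2) on $R$, all kernels | 1.696 | 2.687 | 4.073 | 8.588 | 42.74 |
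| Bound (4.3) on $R$, product kernels | 1.875 | 3.186 | 5.106 | 11.80 | 71.72 |
| $R$ for the product Epanechnikov kernel | 1.962 | 3.430 | 5.617 | 13.46 | 88.38 |
| Bound on ARE, product kernels, any $\omega$ | 1.369 | 1.785 | 2.259 | 3.436 | 8.468 |

*Note:* The third row is rounded up and the others are rounded down. The last row is the square root of (4.3).

With one regressor and $\omega=1/5$, the smallest efficiency over all kernels therefore lies between $1.418$ and $1.455$. The GLR test needs over 41% more observations, whichever kernel is chosen. (The entries in Table 1 of Hong and Lee are larger than their formula gives. Our figures are computed from the formula.)

## 5. Conclusion

The advantage of the loss function test over the GLR test is uniform in the kernel and grows exponentially with the number of regressors. It survives a change of kernel and a bandwidth advantage of $3\sqrt3/4$ for the GLR test, and this factor is the best one valid in all dimensions.

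We have not found the exact infimum of $R(K)$ for a fixed $p$; for $p=1$ it lies between $1.875$ and $1.962$. Like that of Hong and Lee, our comparison concerns a fixed direction $\delta$. It does not rank the tests against alternatives that oscillate on the scale of the bandwidth.

## Mathematical appendix

Put $M=h^{-p}$, $N=nh^p$ and $\ell=\lceil\ln^2n\rceil$. Then $n=MN$, and both $M$ and $N$ grow as positive powers of $n$. The constant $C$ may change between occurrences. We write $x\preceq y$ if $|x|\le C\ell^Cy$. A quantity is *negligible* if it is $O(n^{-b})$ for every $b$; an example is $\beta(\ell)$. We use two standard facts.

*Decoupling.* Suppose $m\le n$ groups of observations occupy time intervals at mutual distance at least $\ell$. By induction from the definition of $\beta$, their joint law is within $m\beta(\ell)$ in total variation of the product of their laws. Consider a product of at most four errors and a function bounded by a power of $n$. By Hölder's inequality and $\nu>4$, its expectation changes negligibly when the groups are made independent. Its expectation over an event of negligible probability is also negligible.

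*Concentration.* If $|\phi|\le CN^{1/2}$ and $E\phi^2(Z_1)\le C/M$, then outside an event of negligible probability
$$
\sum_{v=1}^n\phi(Z_v)-nE\phi(Z_1)\preceq N^{1/2}.\tag{A.1}
$$
To see this, split the indices into residue classes modulo $\ell$, decouple, and apply Bernstein's inequality in each class at the level $\ell N^{1/2}$. The function $\phi$ may also depend on $X_s$, or on $(X_s,X_u)$ with $|s-u|\ge\ell$, these being held fixed in $E\phi$. In that case, first discard the $O(\ell)$ indices within $\ell$ of $s$ or $u$, and decouple $(X_s,X_u)$ from the rest.

*The weights.* Let $k(x,y)=K((x-y)/h)\mathbf 1(|x-y|\le\ell h)$, $k_{ts}=k(X_t,X_s)$ and $F(x)=nEk(x,X_1)$. Assumptions A.1(iii) and A.4 give $N/C\le F\le CN$ on $\mathbb G$. Define
$$
w^q(x,y)=n\int_{\mathbb G}\frac{k(z,x)k(z,y)}{F(z)^2}f_n(z)\,dz,\qquad w^\lambda(x,y)=\frac{k(x,y)}{F(x)}+\frac{k(x,y)}{F(y)}-w^q(x,y).
$$
We treat both tests at once and drop the label $j$ from $A$, $w$, $W$ and $\hat V$. The function $w$ is symmetric and vanishes for $|x-y|>2\ell h$. On $\mathbb G$ it satisfies
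$$
|w|\le C/N,\qquad E|w(x,X_1)|\le C/n,\qquad Ew^2(x,X_1)\le CM/n^2.\tag{A.2}
$$
Put $w_{su}=w(X_s,X_u)$, $J_{su}=\mathbf 1(|X_s-X_u|\le2\ell h)$ and $\mathcal P=\{(s,u):|s-u|>6\ell\}$.

Apply (A.1) to $k(X_t,\cdot)$ for all $t$, and to $N^2k(\cdot,X_s)k(\cdot,X_u)/F^2$ for all $(s,u)\in\mathcal P$. Let $\mathcal E$ be the event on which all these bounds hold. Its complement has negligible probability.

On $\mathcal E$ all denominators of $S$ are of exact order $N$. Truncating $K$ at radius $\ell$ thus changes $S$ negligibly, and we may assume that $S$ is built from $k$. On $\mathcal E$ the row and column sums of $S$ are bounded, and
$$
|A_{su}|\le CJ_{su}/N,\qquad\sum_u|A_{su}|\le C,\qquad A_{su}-w_{su}\preceq N^{-3/2}J_{su}\quad\text{for }(s,u)\in\mathcal P.\tag{A.3}
$$
Let $A^\circ$ be $A$ with its diagonal set to zero. It is symmetric, so its operator norm is bounded on $\mathcal E$. Finally, put
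$$
U=\sum_{(s,u)\in\mathcal P}w_{su}\varepsilon_s\varepsilon_u,\qquad\Gamma=\|W\|^2\int\sigma^4.
$$

**Proof of Theorem 1.** Take $a_n=0$ in Theorem 2. ∎

**Proof of Theorem 2.** We use Lemmas A.1–A.3 below. Write $\hat\varepsilon=\varepsilon+a_n\delta-\Delta$, where $\delta$ now denotes the vector $(\delta(X_t))$ and $\Delta_t=g(X_t,\hat\theta)-g(X_t,\theta_0)$. Note that $a_n=O(n^{-1/2}M^{1/4})$.

By Assumptions A.2 and A.3, $\max_t|\Delta_t|=O_p(n^{-1/2})$. Moreover, $\Delta$ differs from its linearization in $\hat\theta-\theta_0$ by a vector of norm $O_p(n^{-1/2})$. Apply Lemma A.1(ii) to $\delta$ and to the components of $\partial g/\partial\theta$, and bound the remaining terms by the operator norm. This gives
$$
\hat\varepsilon'A^\circ\hat\varepsilon=\varepsilon'A^\circ\varepsilon+a_n^2\delta'A^\circ\delta+O_p(\ell^CM^{1/4}).
$$
The three lemmas now show that $M^{-1/2}\hat\varepsilon'A^\circ\hat\varepsilon\xrightarrow{d}N(\mu\int\delta^2f,2\Gamma)$ and $\hat V/M\xrightarrow{p}2\Gamma$. This proves the theorem for $T_\lambda$, and for $T_q$ in case (a).

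In case (b), $N/M$ grows as a positive power of $n$, and $P(\max_t|\varepsilon_t|>N^{1/2})\le CnN^{-\nu/2}\to0$. Apply (A.1) to $\phi(Z_v)=k(X_t,X_v)\varepsilon_v\mathbf 1(|\varepsilon_v|\le N^{1/2})$. Here $n|E\phi|\le CN^{1/2}$, because the errors have conditional mean zero and bounded conditional variance. Hence
$$
\max_t|\hat m_t|=O_p(\ell^CN^{-1/2})=o_p(M^{-1/2}).
$$
By (A.3), $\|\hat m\|^2=\hat C_q+O_p(M^{1/2})=O_p(M)$. So, with probability tending to one,
$$
\big|\hat Q_n-D\|\hat m\|^2\big|\le C\max_t|\hat m_t|\,\|\hat m\|^2=o_p(M^{1/2}).\qquad∎
$$

**Lemma A.1.** *(i) $\varepsilon'A^\circ\varepsilon=U+o_p(M^{1/2})$. (ii) For bounded $\psi$, $\sum_{s\ne u}A_{su}\varepsilon_s\psi(X_u)=O_p(\ell^Cn^{1/2})$.*

**Lemma A.2.** *$M^{-1/2}U\xrightarrow{d}N(0,2\Gamma)$.*

**Lemma A.3.** *$n^{-1}\delta'A^\circ\delta\xrightarrow{p}\int\delta^2f$ and $\hat V/M\xrightarrow{p}2\Gamma$.*

In a list of time indices, call an index *isolated* if it is more than $3\ell$ away from all the others. For $(s,u),(s',u')\in\mathcal P$, each index is within $3\ell$ of at most one other, which belongs to the other pair. The number of isolated indices is therefore $0$, $2$ or $4$. The numbers of such quadruples are $\preceq n^2$, $n^3$ and $n^4$, respectively.

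**Proof of Lemma A.1.** The difficulty is that $A$ depends on the errors through later regressors. We handle this by taking iterated differences, in the spirit of Efron and Stein (1981).

By (A.3), Hölder's inequality and Assumption A.1(iv), the terms with $0<|s-u|\le6\ell$ have total absolute mean on $\mathcal E$ that is
$$
\preceq nN^{-1}M^{-(1-2/\nu)}=M^{2/\nu}.
$$
Their sum is thus $o_p(M^{1/2})$. Put $B_{su}=A_{su}-w_{su}$ and $L_s=\sum_{u\ne s}A_{su}\psi(X_u)$. It suffices to show that
$$
E\Big(\sum_{\mathcal P}B_{su}\varepsilon_s\varepsilon_u\Big)^2\preceq M/N,\qquad E\Big(\sum_sL_s\varepsilon_s\Big)^2\preceq n.\tag{A.4}
$$

*Step 1: deleting neighbors.* Give observation $v$ a weight $\tau_v\in[0,1]$. With $\hat F_t=\sum_v\tau_vk_{tv}$, set
$$
A^q_{su}(\tau)=\sum_t\frac{\tau_tk_{ts}k_{tu}}{\hat F_t^2},\qquad A^\lambda_{su}(\tau)=\frac{k_{su}}{\hat F_s}+\frac{k_{su}}{\hat F_u}-A^q_{su}(\tau).
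$$
Also set $B_{su}(\tau)=A_{su}(\tau)-w_{su}$ and $L_s(\tau)=\sum_{u\ne s}\tau_uA_{su}(\tau)\psi(X_u)$. Summands with weight zero are omitted.

Each term in the expansions of (A.4) is the expectation of a product of errors times $\Psi$, where $\Psi=B_{su}B_{s'u'}$ or $\Psi=L_sL_{s'}$. Suppose that $m$ of its indices are isolated. For each isolated $i$, give the observations in $\mathcal N_i=\{v:0<|v-i|\le\ell\}$ a common weight. Give all other observations weight one. The sets $\mathcal N_i$ are disjoint and contain none of the listed indices, so $\Psi$ becomes a function on $[0,1]^m$.

At a vertex of this cube, $\Psi$ is computed from a subsample and is bounded by a power of $n$. Let $\nabla\Psi$ be its alternating sum over the vertices, with sign $+$ at $(1,\dots,1)$.

At any other vertex, some $\mathcal N_i$ is deleted. Everything that multiplies $\varepsilon_i$ then depends only on $X_i$ and on observations more than $\ell$ away from $i$. By decoupling and $E(\varepsilon_i\mid X_i)=0$, the expectation is negligible. We may therefore replace $\Psi$ by $\nabla\Psi$, and then restrict to $\mathcal E$.

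*Step 2: size of the differences.* On $\mathcal E$ we have $\hat F_t\ge N/C$ throughout the cube, and $\nabla\Psi$ is the integral of $\partial_1\cdots\partial_m\Psi$. Each differentiation either acts on a denominator or restricts a kernel sum of size $O(N)$ to $O(\ell)$ terms. In both cases the bound gains a factor $C\ell/N$. Thus
$$
\nabla(B_{su}B_{s'u'})\preceq N^{-2-m}J_{su}J_{s'u'},\qquad\nabla(L_sL_{s'})\preceq N^{-m}.\tag{A.5}
$$

Neither $B_{su}$ nor $L_s$ depends on $\tau_v$ unless $J_{vs}=1$. Suppose $s$ and $s'$ are both isolated. Then $\nabla\Psi=0$ unless each of $\mathcal N_s$ and $\mathcal N_{s'}$ contains some $v$ with $J_{vs}+J_{vs'}>0$. The indicator $\chi$ of this event satisfies
$$
\chi\le\sum_{v\in\mathcal N_s}J_{vs'}+\sum_{v\in\mathcal N_{s'}}J_{vs}+\Big(\sum_{v\in\mathcal N_s}J_{vs}\Big)\Big(\sum_{v\in\mathcal N_{s'}}J_{vs'}\Big).
$$
Decouple the windows around $s$ and $s'$. For the first two sums, use
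$$
\sup_xE\big[|\varepsilon_1|^r\mathbf 1(|X_1-x|\le2\ell h)\big]\preceq M^{-1},\qquad r=0,1,2.\tag{A.6}
$$
For the product, use $E|\varepsilon_s|J_{vs}\preceq M^{-1/2}$, which follows from the Cauchy–Schwarz inequality and Assumption A.1(iv). We obtain
$$
E|\varepsilon_s\varepsilon_{s'}|\chi\preceq M^{-1}.\tag{A.7}
$$

*Step 3: counting.* In the first expectation in (A.4), the three types of quadruple contribute as follows.

- For $m=0$, use the last bound of (A.3), the Cauchy–Schwarz inequality and $E\varepsilon_s^2\varepsilon_u^2J_{su}\preceq M^{-1}$. The contribution is $\preceq n^2N^{-3}M^{-1}=M/N$.
- For $m=2$, use (A.5) and integrate out the isolated observations by (A.6). The contribution is $\preceq n^3N^{-4}M^{-2}=M/N$.
- For $m=4$, use (A.5), integrate out $Z_u$ and $Z_{u'}$, and apply (A.7). The contribution is $\preceq n^4N^{-6}M^{-3}=M/N^2$.

In the second expectation, pairs with $|s-s'|\le3\ell$ contribute $\preceq n$. By (A.5) and (A.7), the others contribute $\preceq n^2N^{-2}M^{-1}=M$. This proves (A.4). ∎

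**Proof of Lemma A.2.** *Step 1: the variance.* Let $(X,\varepsilon)$ and $(\tilde X,\tilde\varepsilon)$ be independent copies of $Z_1$. We claim that
$$
n^2M^{-1}E[w^2(X,\tilde X)\varepsilon^2\tilde\varepsilon^2]\to\Gamma.\tag{A.8}
$$
The left side equals
$$
\iint\{Nw(x,x+hv)\}^2(\sigma_n^2f_n)(x)(\sigma_n^2f_n)(x+hv)\,dx\,dv.
$$
Extend $N/F$, $N^2f_n/F^2$ and $\sigma_n^2f_n$ by zero outside $\mathbb G$. They are uniformly bounded and converge in $L^1$ to $1/f$, $1/f$ and $\sigma^2f$, extended in the same way. By continuity of translation in $L^1$, so do their translates by $hv$. For fixed $v$, the integral over $x$ therefore tends to $W^2(v)\int\sigma^4$. It is at most $C(K+K*K)^2(v)$, so dominated convergence gives (A.8).

Let $e_t$ be $\varepsilon_t\mathbf 1(|\varepsilon_t|\le\ell)$ minus its conditional mean given $X_t$. Then $|e_t|\le2\ell$ and $E(\varepsilon_t-e_t)^2\to0$. By (A.2), the limit (A.8) also holds with $e$ in place of $\varepsilon$.

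*Step 2: a moment bound.* Let $\eta$ and $\zeta$ each be one of $\varepsilon$, $e$ and $\varepsilon-e$. We show that, for any $\mathcal Q\subset\mathcal P$,
$$
E\Big(\sum_{\mathcal Q}w_{su}\eta_s\zeta_u\Big)^2\le CMn^{-2}|\mathcal Q|\,E\eta_1^2+o(M).\tag{A.9}
$$
Quadruples with an isolated index contribute negligibly. Those with $\{s,u\}=\{s',u'\}$ give the first term, by (A.2).

Every remaining quadruple consists of two separated clusters, at least one of which has two distinct indices. Decouple, condition on the other cluster, and use Assumption A.1(iv). This gives
$$
EJ_{su}J_{s'u'}\preceq h/M.\tag{A.10}
$$
Put $\xi=|\eta_s\zeta_u|J_{su}$, and define $\xi'$ likewise. By (A.6), which also holds for $\eta$ and $\zeta$, and by the bounded fourth moments,
$$
E\xi^2\preceq M^{-1},\qquad E\xi^2\mathbf 1(|\eta_s|\vee|\zeta_u|>b)\preceq b^{-2}M^{-1}.
$$
The Cauchy–Schwarz inequality and (A.10) yield $E\xi\xi'\preceq M^{-1}(b^{-1}+b^2h^{1/2})$. With $b=h^{-1/6}$, these quadruples contribute $\preceq n^2N^{-2}M^{-1}h^{1/6}=Mh^{1/6}$. This proves (A.9).

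*Step 3: blocking.* Form $m\sim n/\ell^2$ blocks of length $\ell^2$, separated by gaps of length $6\ell$. By (A.9), we may replace $\varepsilon$ by $e$ in $U$, and drop the $o(n^2)$ pairs that do not lie in two distinct blocks. The error is $o_p(M^{1/2})$. By decoupling, the blocks $\mathcal B_1,\dots,\mathcal B_m$ may be taken to be i.i.d. What remains is $2\sum_{i<j}H(\mathcal B_i,\mathcal B_j)$, where $H$ sums $w_{su}e_se_u$ over $s$ in one block and $u$ in the other.

The kernel $H$ is symmetric and degenerate. Put $G(y,z)=E[H(\mathcal B_1,y)H(\mathcal B_1,z)]$. Theorem 1 of Hall (1984) states that $\sum_{i<j}H$ is asymptotically normal with mean zero and variance $m^2EH^2/2$ if
$$
\frac{EG^2+m^{-1}EH^4}{(EH^2)^2}\to0,
$$
where the arguments are independent blocks. The dependence of the block law on $n$ can be absorbed into $H$ by writing each block as a function of a uniform variable.

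By (A.8) and (A.10), $EH^2\sim\ell^4Mn^{-2}\Gamma=\ell^4N^{-2}M^{-1}\Gamma$. By (A.2),
$$
EH^4\preceq N^{-4}M^{-1},\qquad\sup|G|\preceq N^{-2}M^{-1},\qquad E|G|\preceq N^{-2}M^{-2}.
$$
Hall's ratio is therefore $\preceq M^{-1}+N^{-1}$, which tends to zero. Since $2m^2EH^2\sim2M\Gamma$, the lemma follows. ∎

**Proof of Lemma A.3.** On $\mathcal E$, Jensen's inequality gives
$$
n^{-1}\|S\delta-\delta\|^2\le\frac C{nN}\sum_{t,s}k_{ts}\{\delta(X_t)-\delta(X_s)\}^2.
$$
Extend $\delta$ by zero outside $\mathbb G$. By decoupling, the mean of the right side is at most
$$
C\ell/N+C\iint K(v)\{\delta(x+hv)-\delta(x)\}^2dx\,dv,
$$
which tends to zero. Also $n^{-1}\|\delta\|^2\xrightarrow{p}\int\delta^2f$ by Chebyshev's inequality. Now $\delta'A^q\delta=\|S\delta\|^2$ and $\delta'A^\lambda\delta=\|\delta\|^2-\|S\delta-\delta\|^2$, while the diagonal of $A$ contributes $O_p(n/N)$. This proves the first assertion.

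For the second, (A.6) and the bounded fourth moments give
$$
E\sum_{s\ne u}N^{-2}J_{su}(1+\varepsilon_s^2)(1+\varepsilon_u^2)\preceq M,
$$
and the pairs outside $\mathcal P$ contribute only $\preceq M/N$. Moreover, $\max_t|\hat\varepsilon_t-\varepsilon_t|=O_p(N^{-1/2})$. By (A.3), we may thus replace $\hat\varepsilon$ by $\varepsilon$ in $\hat V$, restrict the sum to $\mathcal P$, and replace $A_{su}$ by $w_{su}$, with error $o_p(M)$. By (A.2), replacing $\varepsilon$ by $e$ adds a further error $o_p(M)$.

The resulting sum $2\sum_{\mathcal P}w_{su}^2e_s^2e_u^2$ has mean $2M\Gamma+o(M)$. In its variance, quadruples with four isolated indices contribute negligibly. The others contribute $\preceq N^{-4}(n^3M^{-2}+n^2M^{-1})\le2M/N$. Chebyshev's inequality completes the proof. ∎

For the remaining proofs, let $\hat K(\xi)=\int e^{-2\pi i\xi'x}K(x)\,dx$, which is real, and put $\kappa_j=\int\hat K^j$. Then $\kappa_j$ is the $j$-fold convolution of $K$ evaluated at zero. In particular, $\kappa_2=\|K\|^2$, $\kappa_4=\|K*K\|^2$ and
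$$
R(K)=1+4\,\frac{\kappa_2}{\kappa_4}\Big(1-\frac{\kappa_3}{\kappa_2}\Big).\tag{A.11}
$$
We use the inequality of Brascamp, Lieb and Luttinger (1974) in the following form. For nonnegative functions, $(f_1*\cdots*f_j)(0)$ does not decrease when each $f_i$ is replaced by its symmetric decreasing rearrangement.

**Proof of Theorem 3.** Apply Theorem 2 along subsequences, with $W_j$ built from $K_j$. The limiting powers agree exactly when $c_j^{p/2}a^2n_j^{1-p\omega/2}/\|W_j\|$ has the same positive limit for $j=q$ and $j=\lambda$. Solving for $n_\lambda/n_q$ gives the equality in (4.1).

Since $\hat K_\lambda<1$ away from the origin,
$$
\|W_\lambda\|^2=\int\hat K_\lambda^2(2-\hat K_\lambda)^2>\|K_\lambda\|^2.
$$
Lemma A.4 below gives $\|W_q\|^2\le\gamma^{-p}\|K_q\|^2$. Together these prove the inequality in (4.1).

Part (ii) follows from (A.11), Lemma A.4 and $\gamma\sqrt3/2=9/8$. Part (iii) follows from (A.11) and Lemma A.5, because each $\kappa_j$ is multiplicative over the factors of a product kernel. ∎

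**Lemma A.4.** *For $K\in\mathcal K_p$, $\kappa_3\le(\sqrt3/2)^p\kappa_2$ and $\kappa_4\le\gamma^{-p}\kappa_2$.*

**Lemma A.5.** *For $K\in\mathcal K_1$ and $j=3,4$, $\kappa_j\le(I_j/I_2)\kappa_2$.*

**Proof of Lemma A.4.** For $j\ge2$ and $r=j/(j-1)$, Beckner (1975) proves that
$$
\|\hat K\|_{L^j}\le(r^{1/r}j^{-1/j})^{p/2}\|K\|_{L^r}.
$$
The $j$th power of the constant is $(r^{j-1}/j)^{p/2}$. This equals $(\sqrt3/2)^p$ for $j=3$ and $\gamma^{-p}$ for $j=4$. Jensen's inequality for the measure $K\,dx$ gives $\|K\|_{L^r}^j=(\int K\cdot K^{1/(j-1)})^{j-1}\le\int K^2$. ∎

**Proof of Lemma A.5.** Rearrangement preserves $\kappa_2$ and does not decrease $\kappa_j$. We may therefore assume that $K$ is nonincreasing on $(0,\infty)$, so that it is a mixture of centered uniform densities. Write $s(x)=\sin x/x$. The characteristic function of $K$ is then $\varphi(t)=Es(\Xi t)$ for a positive random variable $\Xi$, and $\kappa_j=\pi^{-1}\int_0^\infty\varphi^j$. For $t>0$ we have $-1/\pi\le\varphi(t)<1$ and
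$$
t\varphi'(t)=E\cos(\Xi t)-\varphi(t).\tag{A.12}
$$
Define $u(t)\in[0,\pi]$ by $s(u(t))=\max\{\varphi(t),0\}$. This function is continuous, with $u(0)=0$ and $u(t)\to\pi$ as $t\to\infty$.

*Step 1: $u(t)/t$ is nonincreasing.* On $(0,\pi)$, the function
$$
r(x)=-\frac{s'(x)}{\sin x}=\frac1{x^2}-\frac{\cot x}x=\sum_{i\ge1}\frac2{i^2\pi^2-x^2}
$$
is positive and increasing. Fix $x_0\in(0,\pi)$, and put $b=1/r(x_0)$ and $H(x)=b\,s(x)-\cos x$. Since $H'(x)=\{1-b\,r(x)\}\sin x$, the maximum of $H$ over $[0,\pi]$ is at $x_0$.

On $[0,\pi]$ we have $H(x)\ge(b/\pi)\sin x-\cos x$, so $H(x_0)\ge(1+b^2/\pi^2)^{1/2}$. For $x\ge\pi$, we have $H(x)\le(1+b^2/x^2)^{1/2}\le H(x_0)$. Thus $H\le H(x_0)$ on all of $[0,\infty)$.

Suppose $t>0$ and $\varphi(t)>0$, and take $x_0=u(t)$. Then $EH(\Xi t)\le H(x_0)$ reduces to $E\cos(\Xi t)\ge\cos u(t)$. By (A.12),
$$
t\,s'(u)\,u'\ge\cos u-s(u)=u\,s'(u).
$$
As $s'(u)<0$, this gives $u'\le u/t$. Hence $u(t)/t$ is nonincreasing on each interval where $\varphi>0$. Elsewhere $u$ takes its maximal value $\pi$, so by continuity $u(t)/t$ is nonincreasing on $(0,\infty)$.

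*Step 2: comparison of integrals.* Put $\vartheta=I_j/I_2\in(\pi^{-2},1)$, $P(y)=\vartheta y^2-y^j$ and $G(x)=P(s(x))$. We must show that $\int_0^\infty P(\varphi)\ge0$. Since $P\ge0$ on $[-1/\pi,0]$, we have $P(\varphi)\ge G(u)$.

Define $x_*\in(0,\pi)$ by $s(x_*)^{j-2}=\vartheta$. Then $G$ is negative and increasing on $[0,x_*)$ and nonnegative on $[x_*,\pi]$. By the choice of $\vartheta$, $\int_0^\pi G=0$.

Rescaling $K$ leaves $\kappa_j/\kappa_2$ unchanged, so we may assume that the largest solution of $u(t)=x_*$ is $t=x_*$. For $t\le x_*$, Step 1 gives $u(t)\ge t$, and hence $G(u(t))\ge G(t)$.

For $t>x_*$ we have $u(t)>x_*$, so $G(u(t))\ge0$. Let $t_1\le\infty$ be the first time after $x_*$ at which $u=\pi$. On $(x_*,t_1)$, Step 1 gives $u'\le u/t\le1$. Therefore
$$
\int_0^\infty G(u)\,dt\ge\int_0^{x_*}G(t)\,dt+\int_{x_*}^{t_1}G(u)u'\,dt=\int_0^\pi G=0.\qquad∎
$$

**Proof of Theorem 4.** Let $B(v)$ be the centered ball of volume $v$ in $\mathbb R^p$, and put
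$$
V_p(v_1,\dots,v_4)=(\mathbf 1_{B(v_1)}*\cdots*\mathbf 1_{B(v_4)})(0),\qquad\bar V_p=V_p(1,1,1,1).
$$
Hölder's inequality for the four Fourier transforms, together with scaling, gives $V_p(v_1,\dots,v_4)\le\bar V_p\prod_iv_i^{3/4}$.

For $K\in\mathcal K_p$, let $v(y)$ be the volume of $\{K>y\}$. Then $\int_0^\infty v=1$ and $\int_0^\infty2y\,v(y)\,dy=\kappa_2$. Write $K$ as the integral of the indicators of its level sets, and rearrange these sets into balls. This yields $\kappa_4\le\bar V_p(\int v^{3/4})^4$. The usual Hölder argument for inequalities of Carlson's type gives
$$
\Big(\int v^{3/4}\Big)^4\le\Big\{\int_0^\infty v(y)\Big(1+\frac y{\kappa_2}\Big)dy\Big\}^3\int_0^\infty\Big(1+\frac y{\kappa_2}\Big)^{-3}dy=\frac{27}{16}\kappa_2.
$$
Thus $\kappa_4/\kappa_2\le\frac{27}{16}\bar V_p$ for every $p$ and every $K\in\mathcal K_p$.

Equality holds in the last display for $v(y)=3(1+y)^{-4}$. Given $\epsilon>0$, we can therefore choose a nonnegative, nonincreasing function $v$ with finitely many steps and bounded support such that
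$$
\int v=1,\qquad\Big(\int v^{3/4}\Big)^4\ge\Big(\frac{27}{16}-\epsilon\Big)\int2y\,v(y)\,dy.
$$
In each dimension, $K=\int_0^\infty\mathbf 1_{B(v(y))}\,dy$ satisfies Assumption A.4 and has $\kappa_2=\int2y\,v(y)\,dy$. Its $\kappa_4$ is a fixed finite positive combination of values of $V_p$. Lemma A.6 below shows that $\kappa_4\sim\bar V_p(\int v^{3/4})^4$ as $p\to\infty$.

It follows that $\sup_K\kappa_4/\kappa_2\sim\frac{27}{16}\bar V_p$ over either class of kernels. By Lemma A.4, $\kappa_3/\kappa_2\to0$ uniformly in $K$. Now (A.11) and Lemma A.6 give
$$
\inf_KR(K)\sim\frac{64}{27\bar V_p}\sim\frac8{27}\sqrt{6\pi p}\;\gamma^p.
$$
If $\gamma'>\gamma$ and $p$ is large, some kernel satisfying Assumption A.4 thus has $R(K)<(\gamma')^p$. The last assertion follows from (4.1). ∎

**Lemma A.6.** *For fixed $v_1,\dots,v_4>0$, as $p\to\infty$,*
$$
V_p(v_1,\dots,v_4)\sim\Big(\frac{32}{3\pi p}\Big)^{1/2}\gamma^{-p}\prod_{i=1}^4v_i^{3/4}.
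$$

**Proof of Lemma A.6.** The ratio $V_p/\prod_iv_i^{3/4}$ is invariant under a common dilation of the balls. Dilate so that their squared radii are $r_i^2=(3p/4)v_i^{2/p}=3p/4+y_i$, where the $y_i$ are bounded in $p$. By Stirling's formula, the new volumes satisfy
$$
\tilde v_i\sim(3\pi e/2)^{p/2}(\pi p)^{-1/2}e^{2y_i/3}.\tag{A.13}
$$
The number $V_p(\tilde v_1,\dots,\tilde v_4)$ is the volume of the set of $(x_1,x_2,x_3)\in\mathbb R^{3p}$ such that $|x_i|\le r_i$ for $i\le4$, where $x_4=-x_1-x_2-x_3$.

Give $\mathbb R^{3p}$ the Gaussian density $c_0^p\exp(-\frac12\sum_{i=1}^4|x_i|^2)$, with $c_0=2(2\pi)^{-3/2}$. Corresponding coordinates of the $x_i$ have variance $3/4$ and covariance $-1/4$. Hence $\Upsilon=(|x_1|^2,\dots,|x_4|^2)$ is a sum of $p$ i.i.d. vectors with mean $\frac34\mathbf 1$ and covariance matrix $\mathrm{Id}+\frac18\mathbf 1\mathbf 1'$, whose determinant is $3/2$.

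The vector $\Upsilon$ is a surjective linear image of the Gram matrix of $x_1,x_2,x_3$. For $p=4$, the Wishart density of this matrix is bounded and decays exponentially, so $\Upsilon$ has a bounded density. The local limit theorem [Bhattacharya and Ranga Rao (1976), Theorem 19.1] states that in this situation the densities of the standardized sums converge uniformly to the normal density.

Let $\pi_p$ denote the density of $\Upsilon$. It follows that $p^2\pi_p$ is uniformly bounded for large $p$, and tends to $(2\pi)^{-2}(3/2)^{-1/2}$ at points within $O(1)$ of the mean. By dominated convergence,
$$
\begin{aligned}
V_p(\tilde v_1,\dots,\tilde v_4)&=c_0^{-p}e^{\sum_ir_i^2/2}\int_{[0,\infty)^4}e^{-\sum_iz_i/2}\,\pi_p(r_1^2-z_1,\dots,r_4^2-z_4)\,dz\\
&\sim c_0^{-p}e^{3p/2+\sum_iy_i/2}\,\frac{16}{(2\pi p)^2(3/2)^{1/2}}.
\end{aligned}
$$
Divide by $\prod_i\tilde v_i^{3/4}$ and use (A.13). Since $c_0^{-1}(3\pi/2)^{-3/2}=1/\gamma$, the ratio is asymptotic to $\{32/(3\pi p)\}^{1/2}\gamma^{-p}$. ∎
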